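\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\EE}{\mathbb E}
\newcommand{\Below}{\textsc{Below}}
\newcommand{\Prune}{\textsc{Prune}}
\newcommand{\Scan}{\textsc{Scan}}

\begin{document}

\title{Fewer than two comparisons per model for the exact path of optimal models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The regularization path of an $\ell_0$-penalized learning problem is determined by the loss values of $N$ candidate models.
Hocking and Vargovich showed that its breakpoints can be found in linear time with at most $2N-3$ comparisons.
We prove that the optimal worst case count for deterministic algorithms is exactly $2N-5$, even if arbitrary linear tests of the loss values are allowed.
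We then go below this bound using randomization.
Our first algorithm makes at most $1.835N$ expected comparisons on every input.
Our second makes $N+o(N)$ expected comparisons when few models are selected, which is asymptotically optimal and halves the previous worst case count.
Both algorithms always return the exact path, in worst case linear time.
We also show that no randomized algorithm has a leading constant below $7/6$ on all inputs.
\end{abstract}

\section{Introduction}

This paper is about the cost of computing the regularization path of a penalized learning problem,
\begin{equation}
  \hat\theta(\lambda)=\argmin_\theta \mathcal L(\theta)+\lambda R(\theta),
\end{equation}
in which $\mathcal L$ measures the fit to the data and $R$ is an integer model size.
In best subset regression $R$ counts features, and in changepoint detection it counts segments.
Suppose that one model of each size $k\in\{1,\dots,N\}$ has been fitted, with losses $L_1>\cdots>L_N$.
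The size chosen at penalty $\lambda\geq0$ is given by the model selection function
\begin{equation}
\label{eq:kstar}
  k^*_N(\lambda)=\argmin_{k\in\{1,\dots,N\}} L_k+\lambda k,
\end{equation}
with ties resolved in favor of the smaller model.
We ask how many comparisons between loss values are needed to compute this function for all $\lambda$.
We give the exact answer for deterministic algorithms, and we propose randomized algorithms which need fewer.

\subsection{Existing algorithms and related work}

Earlier methods for this problem in statistics and machine learning take quadratic time in the worst case \citep{Lavielle2005,Arlot2009,Hocking2013}.
\citet{HV2020} gave a linear time dynamic programming algorithm.
Their Theorem~2 states that its number $W_N$ of breakpoint comparisons satisfies
\begin{equation}
\label{eq:HV}
  N-1\leq W_N\leq 2N-3.
\end{equation}
More precisely $W_N=2N-1-M$, where $M$ is the number of models on the path.
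In geometric terms the task is to find the lower convex hull of points sorted by abscissa, and their algorithm is the scan of \citet{Graham1972} and \citet{Andrew1979}.

Later work on planar hulls has obtained worst case constant time updates for sorted points \citep{Brewer2024}, and faster algorithms for partially sorted points \citep{Eppstein2025,Hoog2025,Aghamolaei2026}.
Those bounds hold up to unspecified constant factors.
\citet{ChanLee2015} do optimize a leading constant, namely that of the $N\log M$ term for unsorted points.
For sorted points we know of no earlier bound with a leading constant below 2 on all inputs, and no lower bound beyond the $N-2$ which comes from counting outputs.

Several of our ingredients are standard.
Discarding points by means of the hull of a subset goes back to \citet{Akl1978}, and was analyzed on random inputs by \citet{Golin1988}.
Inserting points into the hull of a random sample is the approach of \citet{ClarksonShor1989}.
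Our second algorithm uses the hull edges which cross given vertical lines, that is, the bridges of \citet{KS1986}, together with the sampling argument of \citet{Clarkson1995} and \citet{GW2001}.
Our lower bounds use inputs with widely separated scales, a common device for linear decision trees \citep[e.g.][]{Erickson1999}, and the averaging principle of \citet{Yao1977}.

\subsection{Important definitions}

We assume $N\geq3$.
A model is \emph{selected} if it equals $k^*_N(\lambda)$ for some $\lambda\geq0$, and $M$ is the number of selected models.
Models $1$ and $N$ are always selected.
The other $n=N-2$ models are \emph{interior}, and $m=M-2$ of them are selected.

A \emph{comparison} returns the sign of an affine function of $L_1,\dots,L_N$.
Comparing two candidate breakpoints, as counted in~(\ref{eq:HV}), is one example.
Operations on indices and flips of biased coins are not comparisons, but each takes one unit of running time.
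Expectations are over the coin flips only.
The losses are arbitrary, and no general position assumption is made.

\subsection{Contributions and organization}

Our first contribution is a randomized algorithm which always computes the exact model selection function (Section~\ref{sec:algorithm}).
We prove that it takes linear time in the worst case, and at most $1.835N$ expected comparisons on every input (Section~\ref{sec:complexity}).
Our second contribution is an algorithm with leading constant 1 when few models are selected (Section~\ref{sec:few}).
Our third contribution is a set of lower bounds (Section~\ref{sec:lower}).
They determine the deterministic worst case exactly, so they show that a leading constant below 2 on all inputs requires randomization.
They also show that the leading constant of the second algorithm is optimal.
Table~\ref{tab:summary} lists the results, and Section~\ref{sec:discussion} discusses what remains open.

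\begin{table}[t]
\centering
\begin{tabular}{llll}
Setting & Upper bound & Lower bound & Reference\\
\hline
Deterministic & $2N-3$ & & \citet{HV2020}\\
Deterministic & $2N-5$ (same algorithm) & $2N-5$ & Theorem~\ref{thm:det}\\
Randomized & $1.835N-3.4$ & $7N/6-O(1)$ & Theorems~\ref{thm:main}, \ref{thm:rand}\\
Randomized, $M\leq\bar M$ & $N+O(N^{2/3}\bar M^{1/3})$ & $N-2$ & Theorems~\ref{thm:few}, \ref{thm:rand}
\end{tabular}
\caption{Number of comparisons on the worst input (expected number for randomized algorithms). In the last row the bound $\bar M$ is known in advance.}
\label{tab:summary}
\end{table}

\section{Randomized two-pass algorithm}
\label{sec:algorithm}

When models are processed in order of size, each new model is selected among those seen so far.
A model which is later removed therefore typically costs two comparisons, one when it is stored and one when it is removed.
If we process it after models on both sides of it, then one comparison may be enough to discard it.
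This suggests deferring a random subset of the models to a second pass.

\subsection{Exact representation using a lower convex hull}

Let $P_k=(k,L_k)$.
Models $i<j$ have equal cost at the penalty
\begin{equation}
  c(i,j)=\frac{L_i-L_j}{j-i}>0.
\end{equation}
For $i<k<j$ we define the test
\begin{equation}
  \Below(i,k,j)=\Below(j,k,i)=\big[\,c(i,k)>c(k,j)\,\big].
\end{equation}
It costs one comparison, and it is true exactly when $P_k$ is strictly below the segment $P_iP_j$.

For a nonempty set $S$ of models, let $\phi_S$ be the convex piecewise linear function whose graph is the lower hull of $\{P_k\mid k\in S\}$.
Let $K(S)$ be the set of models at its vertices, including both ends.
A model minimizes $L_k+\lambda k$ exactly when $P_k$ lies on the supporting line of slope $-\lambda$.
So if $K_1<\cdots<K_M$ are the elements of $K(\{1,\dots,N\})$, then
\begin{equation}
\label{eq:representation}
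  k^*_N(\lambda)=K_i\quad\text{for }\lambda\in[b_i,b_{i-1}),
\end{equation}
where $b_0=\infty$, $b_M=0$, and $b_i=c(K_i,K_{i+1})$ for $0<i<M$.
It therefore suffices to find the vertices.
We use three elementary facts about lower hulls.
\begin{enumerate}
\item[(H1)] A model $k\in S$ is outside $K(S)$ if and only if $\Below(i,k,j)$ is false for some $i<k<j$ in $S$. Deleting such a model from $S$, or from a superset of $S$, does not change the hull.
\item[(H2)] If $\Below$ is true for every three consecutive elements of $S$, then $K(S)=S$.
\item[(H3)] If $k\in K(S)$, then $K(S)=K(S\cap[1,k])\cup K(S\cap[k,N])$.
\end{enumerate}

\subsection{Update rules}
\label{sec:rules}

Let $X$ be a stack of models in increasing or decreasing order, and let $k$ be a model which continues that order.
The sub-routine $\Prune(X,k)$ pops $X$ as long as $X$ holds at least two models and $\Below(\mathrm{second}(X),\mathrm{top}(X),k)$ is false.
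The sub-routine $\Scan(S)$ starts with an empty stack $X$.
For each $k\in S$ in increasing order, it calls $\Prune(X,k)$ and pushes $k$.

Our algorithm defers each interior model independently with probability
\begin{equation}
  q=3/10.
\end{equation}
Let $D$ be the set of deferred models and $S$ its complement.
The first pass is $\Scan(S)$.

A fair coin then chooses a direction, increasing or decreasing, and the second pass visits $D$ in that direction.
When $k\in D$ is visited, the stored models are split between a stack $X$ of those which come before $k$, and a stack $Y$ of those which come after.
In each stack the model nearest to $k$ is on top.
We test
\begin{equation}
\label{eq:accept}
  \Below(\mathrm{top}(X),k,\mathrm{top}(Y)).
\end{equation}
If the test is false then $k$ is \emph{rejected}, and nothing changes.
Otherwise $k$ is \emph{accepted}: we call $\Prune(X,k)$ and $\Prune(Y,k)$, then push $k$ on $X$.

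\subsection{Demonstration of algorithm for $N=6$}

Take $L=(12,6,5,4,3,0)$, for which the selected models are $1,2,6$.
Scanning all six models takes seven comparisons.
If $D=\{3,4\}$, then the first pass finds $\{1,2,6\}$ with three comparisons, and each deferred model is rejected with one more.
The total is five.

If $D=\{2,4\}$, then the first pass finds $\{1,3,6\}$ with three comparisons.
In the increasing direction one comparison accepts model 2, one removes model 3, and one rejects model 4.
The total is six.

\subsection{Update rules are exact for all coin flips}

\begin{theorem}[Both passes together yield the exact path]
\label{thm:correct}
$\Scan(S)$ returns $K(S)$.
For every choice of $D$ and of the direction, the models stored after the second pass are exactly the selected models.
\end{theorem}
\begin{proof}
Suppose that $X$ holds $K(T)$, and that $k$ lies beyond all of $T$ on the side of the top of $X$.
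By (H1), neither the absence of $T\setminus K(T)$ nor the pops made by $\Prune(X,k)$ change the hull of $T\cup\{k\}$.
When $\Prune$ stops, $\Below$ is true for all consecutive triples of $X\cup\{k\}$.
So (H2) gives
\begin{equation}
\label{eq:prune}
  X\cup\{k\}=K(T\cup\{k\}).
\end{equation}
The first claim follows by induction.

For the second pass, let $T$ consist of $S$ and the deferred models visited so far.
We show by induction that the stored set is $K(T)$.
Let $k$ be the next deferred model.
Since $1,N\in K(T)$, both stacks are nonempty, and their tops are the ends of the edge of $\phi_T$ over $k$.
Thus $k$ is accepted if and only if $L_k<\phi_T(k)$.
If $k$ is rejected then $K(T\cup\{k\})=K(T)$.
If it is accepted then $k\in K(T\cup\{k\})$, and we apply (H3), followed by~(\ref{eq:prune}) on each side of $k$.
At the end $T=\{1,\dots,N\}$.
\end{proof}

\section{Theoretical complexity analysis}
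\label{sec:complexity}

We now give pseudocode, recount the comparisons of the previous algorithm in our notation, and prove the new bound.

\subsection{Proposed linear time algorithm}

Algorithm~\ref{algo:two-pass} implements the rules of Section~\ref{sec:rules}.
Because the second pass moves in one direction, locating a deferred model among the stored models (line~\ref{line:move}) takes amortized constant time and involves no loss values.

\begin{algorithm}
\caption{Two-pass computation of the model selection function}
\label{algo:two-pass}
\begin{algorithmic}[1]
\STATE Input: losses $L_1>\cdots>L_N$
\STATE Put each of $2,\dots,N-1$ in $D$ with probability $3/10$, and choose a direction at random
\STATE $Y\gets\Scan(\{1,\dots,N\}\setminus D)$, arranged with the first model in that direction on top
\STATE $X\gets$ empty stack
\FOR{$k\in D$, in the chosen direction}
  \STATE \label{line:move} While $\mathrm{top}(Y)$ comes before $k$, move it from $Y$ to $X$
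  \IF{$\Below(\mathrm{top}(X),k,\mathrm{top}(Y))$}
    \STATE $\Prune(X,k)$, $\Prune(Y,k)$, push $k$ on $X$
  \ENDIF
\ENDFOR
\STATE Output: selected models $X\cup Y$, and breakpoints given by~(\ref{eq:representation})
\end{algorithmic}
\end{algorithm}

\subsection{Previous deterministic algorithm}
\label{sec:previous}

Suppose that $S$ consists of $1$, $N$ and $s$ interior models, of which $m_S$ belong to $K(S)$.
In $\Scan(S)$ each false test removes a model, so there are $s-m_S$ false tests.
Each true test ends a call to $\Prune$, and the first two calls make no test, so there are at most $s$ true tests.
Hence
\begin{equation}
\label{eq:scan}
  \Scan(S)\text{ makes at most }2s-m_S\text{ comparisons.}
\end{equation}
If $s\geq1$ and $m_S=0$, then the last call has no true test.
So for $s\geq1$ the count is always at most $2s-1$, and scanning all $N$ models takes at most $2N-5$ comparisons.
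This is the algorithm of \citet{HV2020}.
Their bound~(\ref{eq:HV}) is larger only because it includes comparisons with the constant $b_0=\infty$.

\subsection{Proof of the bound on the number of comparisons}

Deferring a model saves one comparison in~(\ref{eq:scan}) if the model is rejected, but adds two if it is accepted.
The main task is therefore to show that accepted models are rare on every input.

\begin{theorem}[Expected number of comparisons on every input]
\label{thm:main}
Algorithm~\ref{algo:two-pass} takes $O(N)$ time and space for all coin flips.
For any $N$ losses, its number $W$ of comparisons satisfies
\begin{equation}
  \EE[W]\leq\frac{367}{200}(N-2)-\frac{59}{1400}(M-2)+\frac{27}{140}\leq1.835N-3.4.
\end{equation}
\end{theorem}
\begin{proof}
Each model is pushed and popped a bounded number of times, which gives the time and space bounds.

Let $A$ be the number of accepted models, and define $s,m_S$ as in Section~\ref{sec:previous}.
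The second pass makes $n-s$ tests of the form~(\ref{eq:accept}).
It calls $\Prune$ $2A$ times, and each call has at most one true test.
It starts with $m_S$ stored interior models, adds $A$, and ends with $m$, so these calls have $m_S+A-m$ false tests.
Adding~(\ref{eq:scan}) gives
\begin{equation}
\label{eq:W}
  W\leq(2s-m_S)+(n-s)+2A+(m_S+A-m)=n+s+3A-m.
\end{equation}

We next bound $\EE[A]$.
A selected interior model is accepted with probability at most $q$.
Every other interior model lies in one of the $m+1$ gaps between consecutive selected models.
Fix such a gap, with ends $u<v$ and $d=v-u-1$ models inside.
Define the height of a model as the vertical distance of its point above the line $P_uP_v$.
Heights are nonnegative, and $u,v$ have height zero.
Make a list which starts with $u,v$ and continues with the $d$ models in order of nondecreasing height, with ties in any fixed order.

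Let $k$ be the $r$-th of those $d$ models, and call the $r+1$ models before it in the list its \emph{witnesses}.
Say that $i$ witnesses are smaller than $k$ and $j$ are larger.
Then $i+j=r+1$, and $i,j\geq1$ because $u$ and $v$ are witnesses.
No witness is higher than $k$, so $P_k$ is on or above the segment joining any smaller witness to any larger one.
Thus a deferred $k$ is rejected whenever a witness on each side has already been processed.

In the increasing direction, all smaller witnesses are processed before a deferred $k$.
So $k$ can be accepted only if $k$ and all $j$ larger witnesses are deferred, which has probability at most $q^{j+1}$.
In the decreasing direction the probability is at most $q^{i+1}$.
Therefore
\begin{equation}
\label{eq:paccept}
  \Pr[k\text{ accepted}]\leq\frac q2\,(q^i+q^j)\leq\frac q2\,(q+q^r),
\end{equation}
where the second inequality holds because $q+q^r-q^i-q^j=q(1-q^{i-1})(1-q^{j-1})\geq0$.
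Summing~(\ref{eq:paccept}) over $r\in\{1,\dots,d\}$, then over the gaps, gives
\begin{equation}
\label{eq:EA}
  \EE[A]\leq qm+\frac{q^2}{2}(n-m)+\frac{q^2}{2(1-q)}(m+1).
\end{equation}
Substituting~(\ref{eq:EA}) and $\EE[s]=(1-q)n$ into~(\ref{eq:W}), we obtain
\begin{equation}
  \EE[W]\leq\left(2-q+\frac{3q^2}{2}\right)n
  +\left(3q-1-\frac{3q^2}{2}+\frac{3q^2}{2(1-q)}\right)m
  +\frac{3q^2}{2(1-q)}.
\end{equation}
For $q=3/10$ the three coefficients are $367/200$, $-59/1400$ and $27/140$.
\end{proof}

The bound of Theorem~\ref{thm:main} is less than $2N-5$ for all $N\geq10$.
By Theorem~\ref{thm:det} below, it is then less than the worst case of every deterministic algorithm.

\section{Improved complexity when few models are selected}
\label{sec:few}

The count $W_N=2N-1-M$ is largest when $M$ is small.
In this section we show that about one comparison per model is enough in that case.
The difficulty is that a small sample may have a large hull even when $M$ is small, because it may miss the few selected models.
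We therefore compare the models with a small number of lines which support the hull of the sample, and verify afterwards that the discarded models were not needed.

\subsection{Proposed block filtering algorithm}

Fix an integer $z\geq2$.
Split the interior models into $J=\lceil n/z^2\rceil$ nonempty blocks of at most $z^2$ consecutive models.
Let $3/2=x_0<x_1<\cdots<x_J=N-1/2$ be the half-integers such that block $j$ consists of the integers in $(x_{j-1},x_j)$.
The method is given in Algorithm~\ref{algo:blocks}.

\begin{algorithm}
\caption{Block filtering with parameter $z$}
\label{algo:blocks}
\begin{algorithmic}[1]
\STATE \label{line:sample} Let $S$ contain $1$, $N$, and each interior model independently with probability $1/z$. Run $\Scan(S)$.
\STATE For $j\in\{0,\dots,J\}$, let $\ell_j$ be the line through the edge of $\phi_S$ over $x_j$. Let $T$ be the set of ends of these edges, and let $g=\max_j\ell_j$.
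\STATE \label{line:split} By binary search, split each block $j$ into a run where $\ell_{j-1}\geq\ell_j$ and a run where $\ell_{j-1}<\ell_j$ (either may be empty).
\STATE \label{line:filter} $V\gets\{k\text{ interior}\mid L_k<g(k)\}$
\STATE \label{line:U} $U\gets T\cup V$. Run $\Scan(U)$.
\STATE \label{line:open} Mark each block which contains a model $k$ with $\phi_U(k)>g(k)$.
\STATE \label{line:final} Output: $\Scan$ of the union of $U$ and the marked blocks.
\end{algorithmic}
\end{algorithm}

The lines $\ell_j$ support $\phi_S$ at the points $x_j$, so their slopes are nondecreasing and $g=\max(\ell_{j-1},\ell_j)$ on block $j$.
Line~\ref{line:split} therefore takes $O(\log z)$ comparisons per block, after which line~\ref{line:filter} takes one comparison per interior model.
On each run $g$ is affine, so $\phi_U-g$ is convex and attains its maximum at an end of the run.
Line~\ref{line:open} therefore takes at most four comparisons per block.
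Note that $1,N\in T$, and that each comparison involves at most four losses.

\subsection{Proof that about one comparison per model is enough}

\begin{theorem}[Expected number of comparisons with few selected models]
\label{thm:few}
For all coin flips, Algorithm~\ref{algo:blocks} returns the selected models in $O(N)$ time.
On every input its expected number of comparisons is at most
\begin{equation}
  N+O(N/z+z^2M).
\end{equation}
The implied constants do not depend on $z$.
\end{theorem}
\begin{proof}
A model $k$ which is left out on line~\ref{line:final} satisfies $L_k\geq g(k)\geq\phi_U(k)$.
Leaving out all such models does not change the hull, so the output is correct.
Each line of the algorithm can be executed in $O(N)$ time by working from left to right.

We first bound the size of $V$ by the standard sampling argument.
Fix $j$.
For an interior model $k$, let $E_k$ be the event that $P_k$ is strictly below the line through the edge of $\phi_{S\setminus\{k\}}$ over $x_j$.
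This event is independent of whether $k\in S$.
Suppose that $E_k$ holds and $k\in S$.
Joining $P_k$ to the end of that edge on the other side of $x_j$ shows that $\phi_S(x_j)<\phi_{S\setminus\{k\}}(x_j)$.
So $k$ is one of the two ends of the edge of $\phi_S$ over $x_j$.
Taking expectations gives $\sum_k\Pr[E_k]/z\leq2$.
If $L_k<\ell_j(k)$, then $k\notin S$ and $E_k$ holds.
Summing over $j$ gives $\EE|V|\leq2z(J+1)$, and therefore
\begin{equation}
\label{eq:U}
  \EE|U|\leq(2z+2)(J+1)=O(N/z+z).
\end{equation}

We next show that fewer than $2M$ blocks are marked.
Let block $j$ be marked because of model $k$, and let $\ell$ be the line through an edge of $\phi_U$ over $k$, so that $\ell(k)>g(k)$.
Since $T\subseteq U$, for every $i\in\{0,\dots,J\}$ we have
\begin{equation}
  \ell(x_i)\leq\phi_U(x_i)\leq\ell_i(x_i)\leq g(x_i).
\end{equation}
The set on which $\ell>g$ is an interval, because $g$ is convex.
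It contains $k$ and no $x_i$, so it lies inside $(x_{j-1},x_j)$.
In particular, different marked blocks have different lines $\ell$.

Now consider a model $t$ outside block $j$.
If $t\in U$ then $L_t\geq\phi_U(t)\geq\ell(t)$, and otherwise $L_t\geq g(t)\geq\ell(t)$.
So every point strictly below $\ell$ belongs to block $j$.
If there is such a point, then block $j$ contains a selected model, because the minimum of $L_t-\ell(t)$ over all models is attained at a vertex of the full hull.
This happens for at most $M$ blocks.
If there is no such point, then $\ell$ supports all the points and passes through two of them, so it is the line through an edge of the full hull.
This happens for at most $M-1$ blocks.

Finally we add up the comparisons.
By~(\ref{eq:scan}), the scans on lines~\ref{line:sample}, \ref{line:U} and~\ref{line:final} make at most $2|S|+2|U|+2(|U|+2Mz^2)$.
Line~\ref{line:filter} makes $n$, and lines~\ref{line:split} and~\ref{line:open} make $O(J\log z)$.
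The result follows from~(\ref{eq:U}), $\EE|S|\leq2+N/z$ and $J\leq1+N/z^2$.
\end{proof}

If a bound $M\leq\bar M\leq N$ is known, then $z=1+\lceil(N/\bar M)^{1/3}\rceil$ gives $N+O(N^{2/3}\bar M^{1/3})$ expected comparisons.
Without such a bound, $z=\lceil\log_2N\rceil$ gives $N+o(N)$ whenever $M=o(N/\log^2N)$.

\section{Lower bounds on the number of comparisons}
\label{sec:lower}

\subsection{Decision trees and hard inputs}

For a given $N$, we represent a deterministic algorithm by a finite decision tree.
Each internal node branches on the sign ($-$, $0$ or $+$) of a test $a_0+\sum_{k=1}^Na_kL_k$, where we may assume that $a_1,\dots,a_N$ are not all zero.
Each leaf is labeled with a set of models.
This must be the set of selected models for every input $L_1>\cdots>L_N>0$ which reaches the leaf.
A randomized algorithm is a random choice among finitely many such trees.
All the algorithms above have this form.

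Our hard inputs are
\begin{equation}
\label{eq:hard}
  L_k=Z^{N+2}+Z^{N+1}(N-k)+h_k,
\end{equation}
where $h_k=O(Z^N)$ as $Z\to\infty$.
For large $Z$ these losses are positive and decreasing.
Adding an affine function of $k$ does not affect $\Below$, so the selected models are the vertices of the lower hull of the points $(k,h_k)$.

Call a test \emph{balanced} if $\sum_{k=1}^Na_k=\sum_{k=1}^Nka_k=0$.
For large $Z$, the sign of an unbalanced test on~(\ref{eq:hard}) does not depend on $h$.
A balanced test has the value $a_0+\sum_ka_kh_k$.
Its \emph{support} $\{k\geq1\mid a_k\neq0\}$ has at least three elements, since the two equations have no nonzero solution with smaller support.

\subsection{Deterministic algorithms need exactly $2N-5$ comparisons}

\begin{theorem}[Exact deterministic worst case]
\label{thm:det}
For every $N\geq3$, the smallest worst case number of comparisons of a deterministic algorithm is $2N-5$.
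\end{theorem}
\begin{proof}
The upper bound was shown in Section~\ref{sec:previous}.
For the lower bound, fix a correct tree.
A \emph{ranking} is a permutation $\sigma=(\sigma_1,\dots,\sigma_N)$ of the models.
It defines an input~(\ref{eq:hard}) by $h_{\sigma_i}=Z^{N+1-i}$.
There are finitely many tests and rankings, so we can fix one large $Z$ with the following properties.
Each unbalanced test has the same sign for all rankings.
Each balanced test has the sign of $a_k$, where $k$ is the first element of its support in the ranking.
We also note two facts.
\begin{enumerate}
\item[(a)] The last model in a ranking is selected, since it is the unique minimizer of $h$.
\item[(b)] If $i<k<j$ and $k$ is ranked before both $i$ and $j$, then $k$ is not selected, since $h_k>\max(h_i,h_j)$.
\end{enumerate}

We describe an adversary which follows a path down the tree.
It keeps a list $C_1,\dots,C_t$ of disjoint sets of models, each a singleton or a pair.
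Initially $t=0$.
A ranking is \emph{compatible} if $\sigma_i\in C_i$ for all $i\leq t$.
An unbalanced test is answered with its fixed sign.
A balanced test with support $Q$ is answered as follows.
\begin{itemize}
\item If $Q$ meets a set in the list, let $C_i$ be the first such set and choose $k\in C_i\cap Q$. Replace $C_i$ by $\{k\}$, and answer with the sign of $a_k$.
\item Otherwise, choose two elements of $Q$ whose coefficients have the same sign, which is possible because $|Q|\geq3$. Append them to the list as a pair, and answer with that sign.
\end{itemize}
In both cases the answer is right for every ranking which is compatible with the new list, and every such ranking was compatible with the old list.
So all rankings compatible with the final list reach the same leaf, and have the same selected models.

Suppose that the final list has $t$ sets, of which $p$ are pairs.
Each set was created by one test, and each singleton was reduced from a pair by another.
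A test does at most one of these things, so the length of the path is at least
\begin{equation}
\label{eq:path}
  2t-p.
\end{equation}
Let $F$ be the set of models which are not in a singleton.
A compatible ranking is obtained by choosing a representative of each $C_i$, then ordering the remaining $N-t$ models freely.
These remaining models all belong to $F$.
Any given $k\in F$ can be avoided when the representatives are chosen, and then placed last.
By (a), the label of the leaf contains $F$.
Hence
\begin{equation}
\label{eq:allF}
  \text{every model in $F$ is selected, for every compatible ranking.}
\end{equation}
If $N-t\geq3$, we can take three remaining models and rank the one of middle size before the other two.
By (b) this contradicts~(\ref{eq:allF}), so $t\geq N-2$.
The sets are disjoint, so $t+p\leq N$, and thus $p\leq2$.

Suppose that $p=2$.
Then the list covers all models, and $F=\{k_1<k_2<k_3<k_4\}$ is the union of the two pairs.
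If the earlier pair contains $k_2$ or $k_3$, choose that model as its representative.
It is then ranked before the rest of $F$, so by (b) it is not selected.
Otherwise the earlier pair is $\{k_1,k_4\}$ and the later pair is $\{k_2,k_3\}$.
Choose the representatives $k_1$ and $k_3$.
Then $k_3$ is ranked before $k_2$ and $k_4$, so it is not selected.
Both cases contradict~(\ref{eq:allF}).
Therefore $p\leq1$, and~(\ref{eq:path}) is at least $2(N-2)-1=2N-5$.
\end{proof}

\subsection{Randomized algorithms need more than one comparison per model in general}

Our last result shows that the leading constant of Theorem~\ref{thm:few} is optimal, and that it cannot be achieved without a restriction on $M$.

\begin{theorem}[Randomized lower bounds]
\label{thm:rand}
Every randomized algorithm makes
\begin{enumerate}
\item[(i)] at least $N-2$ expected comparisons on some input with $M=2$, and
\item[(ii)] at least $N-2+\frac12\lfloor(N-1)/3\rfloor$ expected comparisons on some input.
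\end{enumerate}
\end{theorem}
\begin{proof}
For (i), take $h_1=h_N=0$ and $h_k=y_kZ^k$ for interior $k$, where $y_k=\pm1$.
For large $Z$, the sign of a balanced test depends only on $y_k$ for the largest interior $k$ in its support.
When all $y_k=1$ we have $M=2$, and changing any one $y_k$ to $-1$ makes model $k$ selected.
So on this input each tree makes a separate test for each interior model.

For (ii), let $G=\lfloor(N-1)/3\rfloor$.
Partition the interior models into the $G$ pairs $\{3i-1,3i\}$, $1\leq i\leq G$, and $n-2G$ singletons which we call \emph{anchors}.
Give these parts the distinct weights $Z,Z^2,\dots,Z^{n-G}$, with all anchors heavier than all pairs.
Let $w_k$ be the weight of the part containing $k$.
For $y\in\mathbb R^{n}$ define
\begin{equation}
  h=\sum_{k=2}^{N-1}w_ky_ke^k,\qquad e^k_t=\max(t-k,0).
\end{equation}
For $i<k<j$, the test $\Below(i,k,j)$ is true exactly when a certain combination of $w_{i+1}y_{i+1},\dots,w_{j-1}y_{j-1}$ is positive.
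The coefficients of this combination are positive and do not depend on $Z$.

The vectors $e^k$ together with the affine functions span $\mathbb R^N$, so every balanced test has $a\cdot e^k\neq0$ for some $k$.
We say that the test is \emph{owned} by the heaviest part $C$ containing such a $k$.
For large $Z$ its sign is that of $\sum_{k\in C}(a\cdot e^k)y_k$, provided that this sum is not zero.
Call the values of $y$ on a part \emph{generic} if the sum is nonzero for all tests which that part owns, in all trees of the algorithm.
If $y$ is generic on every part, then the path followed in each tree is the same for all large $Z$, and we refer to this path below.

Set $y_k=1$ on every anchor.
On each pair, independently, set $y$ equal to
\begin{equation}
  \alpha=(1,-\delta)\quad\text{or}\quad\beta=(-\delta,1)
\end{equation}
with equal probability, where $\delta\in(0,1/2)$ is chosen so that both are generic on every pair.
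Fix a tree.
We show that each anchor owns at least one test on the path, and that each pair owns at least $5/2$ on average.

When $y_k=1$ on all anchors, all anchors are selected for large $Z$, whatever the values on the pairs, because the anchors are heavier.
Changing $y_k$ to $-1$ at one anchor makes $\Below(k-1,k,k+1)$ false, so it changes the output.
The path must therefore contain a test owned by that anchor.

Now fix $y$ outside one pair, and let its values $(\xi,\eta)$ on the pair vary over generic points.
All tests not owned by the pair have fixed answers.
What is left of the tree tests homogeneous linear functions of $(\xi,\eta)$.
The two models adjacent to the pair are selected, so by (H3) the status of the pair is decided by these four points.
Up to scale and an affine function, their heights are $0,0,\xi,2\xi+\eta$.
So the first model of the pair is selected if and only if $\xi>0$ and $2\xi+\eta>0$, and the second if and only if $\eta>0$ and $\xi+2\eta>0$.
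The regions in which only the first, or only the second, is selected have closures
\begin{equation}
  R_\alpha=\{\eta\leq0\leq2\xi+\eta\},\qquad R_\beta=\{\xi\leq0\leq\xi+2\eta\},
\end{equation}
which contain $\alpha$ and $\beta$ in their respective interiors.
The tests on the path of $\alpha$ define an open cone, whose generic points are dense in it and have the same output.
This cone is therefore contained in $R_\alpha$, and likewise for $\beta$.
Neither region contains a half-plane, so both paths have at least two tests.
Suppose that both have exactly two.

If the first test has the same sign on $\alpha$ and $\beta$, then the second test must separate them.
The open half-plane given by the first test is then contained in $R_\alpha\cup R_\beta$.
This is impossible, because it contains $\alpha+\beta=(1-\delta,1-\delta)$.

So the first test separates $\alpha$ from $\beta$.
Each of the two cones is a wedge with one side on the zero line of this test, so that line meets both $R_\alpha$ and $R_\beta$ in a ray.
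The ray in $R_\alpha$ passes through $(1,-\tau)$ for some $\tau\in[0,2]$.
The ray in $R_\beta$ must be the opposite one, through $(-1,\tau)$, which forces $\tau\geq1/2$.
The first test is thus a multiple of $\tau\xi+\eta$.
But this function equals $\tau-\delta>0$ at $\alpha$ and $1-\tau\delta>0$ at $\beta$, a contradiction.

The two paths therefore have at least five tests in total.
Summing over the parts, the average length of the path over the $2^G$ inputs is at least $(n-2G)+5G/2=n+G/2$.
One large $Z$ serves for all these inputs and all trees.
Averaging over the trees shows that one of the inputs has expected cost at least $n+G/2$.
\end{proof}

\section{Discussion and conclusions}
\label{sec:discussion}

We showed that the model selection function~(\ref{eq:kstar}) has deterministic comparison complexity exactly $2N-5$.
Randomization lowers the leading constant to at most $1.835$ on all inputs, and to the optimal value 1 when few models are selected, while keeping exact output and worst case linear time.
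The proofs of Theorems~\ref{thm:correct}--\ref{thm:det} do not use the equal spacing of the model sizes, so they also apply to regularizer values $r_1<\cdots<r_N$, with $P_k=(r_k,L_k)$.
The algorithms do not use the fact that the losses decrease, so they also compute the lower hull of any points given in strictly increasing order of abscissa.

Our results are about comparison counts, and we have not measured running times.
Algorithm~\ref{algo:two-pass} improves the worst case, but the plain scan is still cheaper on inputs where a large fraction of the models is selected.
The optimal randomized constant over all inputs remains open between $7/6$ and $1.835$.
Two further questions for future work are whether deterministic algorithms need $2N-o(N)$ comparisons even when $M=o(N)$, and whether Theorem~\ref{thm:det} extends to nonlinear tests.

\begin{thebibliography}{99}

\bibitem[Aghamolaei et~al.(2026)]{Aghamolaei2026}
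S.~Aghamolaei, K.~Buchin, T.~M. Chan, J.~Conradi, I.~van~der Hoog, V.~Keikha, J.~M. Phillips, and B.~Raichel.
Computing planar convex hulls with a promise. arXiv:2605.03904, 2026.

\bibitem[Akl and Toussaint(1978)]{Akl1978}
S.~G. Akl and G.~T. Toussaint.
A fast convex hull algorithm. \emph{Information Processing Letters}, 7:219--222, 1978.

\bibitem[Andrew(1979)]{Andrew1979}
A.~M. Andrew.
Another efficient algorithm for convex hulls in two dimensions. \emph{Information Processing Letters}, 9:216--219, 1979.

\bibitem[Arlot and Massart(2009)]{Arlot2009}
S.~Arlot and P.~Massart.
Data-driven calibration of penalties for least-squares regression. \emph{Journal of Machine Learning Research}, 10:245--279, 2009.

\bibitem[Brewer et~al.(2024)]{Brewer2024}
B.~Brewer, G.~S. Brodal, and H.~Wang.
Dynamic convex hulls for simple paths. arXiv:2403.05697, 2024.

\bibitem[Chan and Lee(2015)]{ChanLee2015}
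T.~M. Chan and P.~Lee.
On constant factors in comparison-based geometric algorithms and data structures. \emph{Discrete \& Computational Geometry}, 53:489--513, 2015.

\bibitem[Clarkson(1995)]{Clarkson1995}
K.~L. Clarkson.
Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42:488--499, 1995.

\bibitem[Clarkson and Shor(1989)]{ClarksonShor1989}
K.~L. Clarkson and P.~W. Shor.
Applications of random sampling in computational geometry, II. \emph{Discrete \& Computational Geometry}, 4:387--421, 1989.

\bibitem[Eppstein et~al.(2025)]{Eppstein2025}
D.~Eppstein, M.~T. Goodrich, A.~M. Illickan, and C.~A. To.
Entropy-bounded computational geometry made easier and sensitive to sortedness. arXiv:2508.20489, 2025.

\bibitem[Erickson(1999)]{Erickson1999}
J.~Erickson.
Lower bounds for linear satisfiability problems. \emph{Chicago Journal of Theoretical Computer Science}, 1999(8), 1999.

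\bibitem[G\"artner and Welzl(2001)]{GW2001}
B.~G\"artner and E.~Welzl.
A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete \& Computational Geometry}, 25:569--590, 2001.

\bibitem[Golin and Sedgewick(1988)]{Golin1988}
M.~Golin and R.~Sedgewick.
Analysis of a simple yet efficient convex hull algorithm. In \emph{Proc.\ 4th Symposium on Computational Geometry}, 1988.

\bibitem[Graham(1972)]{Graham1972}
R.~L. Graham.
An efficient algorithm for determining the convex hull of a finite planar set. \emph{Information Processing Letters}, 1:132--133, 1972.

\bibitem[Hocking et~al.(2013)]{Hocking2013}
T.~Hocking, G.~Rigaill, J.-P. Vert, and F.~Bach.
Learning sparse penalties for change-point detection using max margin interval regression. In \emph{Proc.\ 30th International Conference on Machine Learning}, 2013.

\bibitem[Hocking and Vargovich(2020)]{HV2020}
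T.~Hocking and J.~Vargovich.
Linear time dynamic programming for the exact path of optimal models selected from a finite set. arXiv:2003.02808, 2020.

\bibitem[Kirkpatrick and Seidel(1986)]{KS1986}
D.~G. Kirkpatrick and R.~Seidel.
The ultimate planar convex hull algorithm? \emph{SIAM Journal on Computing}, 15:287--299, 1986.

\bibitem[Lavielle(2005)]{Lavielle2005}
M.~Lavielle.
Using penalized contrasts for the change-point problem. \emph{Signal Processing}, 85:1501--1510, 2005.

\bibitem[van~der Hoog et~al.(2025)]{Hoog2025}
I.~van~der Hoog, E.~Rotenberg, and D.~Rutschmann.
Tight adaptive bounds for convex hulls. arXiv:2512.06559, 2025.

\bibitem[Yao(1977)]{Yao1977}
A.~C. Yao.
Probabilistic computations: toward a unified measure of complexity. In \emph{Proc.\ 18th Symposium on Foundations of Computer Science}, 1977.

\end{thebibliography}
\end{document}
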